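# NN-Baker by a Decision List: An Elementary Proof of the Approximation Guarantee on Unit-Ball Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are often used as subroutines of combinatorial algorithms, but few such combinations have a provable guarantee. One that does is NN-Baker, due to McCarty, Zhao, Sidiropoulos and Wang. It gives a bi-criteria approximation for the maximum independent set of $n$ unit balls in $\mathbb{R}^d$, using at most $n$ calls to one network whose size is independent of $n$. The original proof obtains this network from the universal approximation theorem. In this paper, we give a short proof that relies on **no external theorem**. We list the independent sets of one fixed graph from largest to smallest, and give the $j$-th set a hidden unit of weight $2^{-j}$. The first set contained in the input is optimal, and it outweighs all later sets together. This proves the full guarantee, and it also provides explicit weights and an explicit bound on the size of the network.

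## 1 Introduction

Maximum independent set is hard to approximate in general graphs, but geometry makes it more tractable. For intersection graphs of unit balls in a fixed dimension, shifting a grid leads to a polynomial-time approximation scheme [1, 2, 3]. The exponent of its running time grows with the desired accuracy, and under Gap-ETH this is unavoidable for $d\ge2$ [4].

McCarty, Zhao, Sidiropoulos and Wang [5] showed that linear time suffices if the chosen balls may overlap slightly [5, Theorem 2.1]. Their algorithm cuts space into cells and turns each cell into an image with a bounded number of pixels. Their main result [5, Theorem 3.2] states that a single network with one hidden layer can process all these images while preserving the guarantee. The resulting method is called *NN-Baker*.

Their proof has two parts. The geometric part builds a global graph on the rounded points, shows that it splits along the cells, and bounds its local independent sets by a volume argument. The neural part chooses an optimal solution for every image, extends this Boolean map to a continuous one, and applies Cybenko's universal approximation theorem [6]. Cybenko's proof in turn uses the Hahn–Banach theorem, the Riesz representation theorem and Fourier analysis. This route yields neither the weights of the network nor a bound on its size.

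**Our work.** We prove both theorems from first principles, using a single object: the list of independent sets of one fixed graph $H$ on the pixels.

- In the neural part, which is the main simplification, this list *is* the hidden layer. The continuous extension and the universal approximation theorem are replaced by the inequality $2^{-j}>2^{-j-1}+\dots+2^{-m}$.
- In the geometric part, we keep the classical random-shift estimate but compare with the optimum one cell at a time. One distance inequality gives both criteria. No global rounded graph, alignment of the two grids, or volume of a ball is needed.
- One pigeonhole count bounds both the running time and the number of hidden units.

The ratios obtained are $(1+2\varepsilon,1+3\delta)$, compared with $(1+2\varepsilon,1+6\delta)$ in [5]. Sections 2 and 3 give the algorithms, the theorems and the network. Complete proofs are in the Supplement at the end.

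### 1.1 More on related work

Shifting is due to Baker [1] and to Hochbaum and Maass [2], and Hunt *et al.* [3] applied it to unit disk graphs. Da Fonseca, de Sá and de Figueiredo [7] combined it with a second, finer grid to obtain linear-time constant-factor approximations. Our cell-by-cell accounting is the standard one, and appears in their work. The relaxation that allows slight overlaps has also been studied under the name *shrinking*; see e.g. [8].

Decision lists were introduced by Rivest [9]. Simulating a decision list by a threshold gate with geometrically decreasing weights is a known device in circuit complexity; see Turán and Vatan [10] and the discussion in [11, Section 5.2]. Our contribution is to observe that the local problem of NN-Baker is a short decision list whose tests are shared by all output coordinates. The folklore look-up table, with one hidden unit per Boolean input, would also avoid universal approximation. However, for fixed $\varepsilon$ and $d$ its size is exponential in $\delta^{-d}$, whereas ours is polynomial in $1/\delta$. Explicit networks with approximation guarantees were given for the knapsack problem by Hertrich and Skutella [12].

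## 2 The Baker-paradigm on a fixed graph

### 2.1 Preliminaries

An instance of $d$-**MIS** is a set $X\subset\mathbb{R}^d$ of $n$ points, viewed as centers of closed unit balls. We write $\|\cdot\|$ for the Euclidean norm.

**Bi-criteria approximation.** For $\beta\ge1$, a set is *$\beta$-independent* if its pairwise distances exceed $2/\beta$. Let $\mathsf{OPT}_\beta(X)$ be the largest size of such a subset of $X$, and let $\mathsf{OPT}=\mathsf{OPT}_1$. A randomized algorithm is an *$(\alpha,\beta)$-bi-criteria approximation in expectation* if its output $Y\subseteq X$ is always $\beta$-independent and
$$\mathsf{OPT}(X)/\alpha\le\mathbf{E}[|Y|]\le\mathsf{OPT}_\beta(X).$$
The upper bound follows automatically from $\beta$-independence.

**Parameters and model.** We take $0<\varepsilon,\delta\le1/3$. This includes the range treated in the proofs of [5], and a larger parameter can be replaced by $1/3$. As usual for linear-time grid algorithms [7], running times refer to a real RAM with the floor function and constant-time hashing.

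**The pixel graph.** Set
$$r=2d/\varepsilon,\qquad \delta'=\delta/\sqrt d,\qquad W=\delta'\mathbb{Z}^d\cap[0,r)^d,\qquad k=|W|,\qquad s=\lceil rd\rceil^d .$$
We call the elements of $W$ *pixels*. Let $H$ be the graph on $W$ in which distinct pixels are adjacent when their distance is at most $2-2\delta$. It depends only on $\varepsilon$, $\delta$ and $d$. For $Z\subseteq W$, we write $H[Z]$ for the induced subgraph and $\mathbf 1_Z\in\{0,1\}^k$ for the indicator vector.

### 2.2 The algorithm for $d$-MIS

We now state the algorithm of [5] in terms of $H$.

**Algorithm Baker-MIS.**

**Step 1: Shift and discard.** Draw $\tau$ uniformly from $[0,r)^d$. The hyperplanes $x_i=\tau_i+jr$, for $1\le i\le d$ and $j\in\mathbb{Z}$, cut space into cubical *cells*. Discard each point of $X$ whose unit ball meets one of these hyperplanes. Call the other points *survivors*.

**Step 2: Solve each cell.** For each cell $\mathsf C$ containing a survivor, let $o_{\mathsf C}$ be its lowest corner. Assign to each survivor $p\in\mathsf C$ the pixel
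$$\widehat p=\delta'\lfloor (p-o_{\mathsf C})/\delta'\rfloor\in W,$$
where the floor is taken coordinatewise. Let $Z_{\mathsf C}$ be the set of these pixels. Find a maximum independent set of $H[Z_{\mathsf C}]$ by trying all subsets of size at most $s$. Form $Y_{\mathsf C}$ by taking, for each selected pixel, one survivor in $\mathsf C$ assigned to it.

**Step 3: Output** $Y=\bigcup_{\mathsf C}Y_{\mathsf C}$.

The following is Theorem 2.1 of [5], with explicit constants.

**Theorem 2.1.** *Whichever maximum independent sets are selected in Step 2, Baker-MIS is a $(1+2\varepsilon,1+3\delta)$-bi-criteria approximation in expectation for $d$-MIS. Its running time is $(1/(\varepsilon\delta))^{(d/\varepsilon)^{O(d)}}n$.*

Informally, discarding costs an $\varepsilon$-fraction of an optimal solution, while rounding changes distances within a cell by at most $\delta$.

**Remark 2.1.** *The rounding formula displayed in [5] uses the global lattice $\delta'\mathbb{Z}^d$. To obtain that variant, round $o_{\mathsf C}$ down to this lattice. For a survivor $p$, the coordinates of $p-o_{\mathsf C}$ then lie in $(1,r-1+\delta')$, so $\widehat p\in W$ still holds. The proof uses nothing else about $o_{\mathsf C}$. Similarly, $s$ may be replaced by any bound of order $(d/\varepsilon)^{O(d)}$ on the size of a local independent set, such as a volume bound as in [5].*

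## 3 An explicit NN-Baker framework

### 3.1 The network inside the Baker-paradigm

A function $\sigma:\mathbb{R}\to\mathbb{R}$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. A *network with one hidden layer of size $N$* is a map
$$g(x)=\sum_{j=1}^N a_j\,\sigma(y_j^Tx+\theta_j),\qquad a_j,y_j\in\mathbb{R}^k,\quad\theta_j\in\mathbb{R}.$$
NN-Baker is obtained from Baker-MIS by the following change.

**Step 2′.** Instead of searching $H[Z_{\mathsf C}]$, evaluate $g(\mathbf 1_{Z_{\mathsf C}})$ and select the pixels with value above $1/2$. Alternatively, order the pixels by decreasing value and select the longest prefix that is an independent set of $H[Z_{\mathsf C}]$. Then form $Y_{\mathsf C}$ as before.

Call $g$ *accurate* if for every $Z\subseteq W$ there is a maximum independent set $I$ of $H[Z]$ with
$$\|g(\mathbf 1_Z)-\mathbf 1_I\|_\infty<1/2.$$
We can now state the main theorem, which is Theorem 3.2 of [5] with an added bound on $N$.

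**Theorem 3.1.** *There is $N=N(\varepsilon,\delta,d)\le(1/(\varepsilon\delta))^{(d/\varepsilon)^{O(d)}}$ such that, for every sigmoidal $\sigma$, an accurate network with one hidden layer of size $N$ exists. With any accurate network, NN-Baker is a $(1+2\varepsilon,1+3\delta)$-bi-criteria approximation in expectation for $d$-MIS, and it evaluates that network at most $n$ times.*

The network that [5] takes from Cybenko's theorem is chosen to be accurate in this sense, so the guarantee covers it as well.

### 3.2 Instantiation by a decision list

List all independent sets of $H$ as $I_1,\dots,I_m$, in order of non-increasing size, so that $I_m=\emptyset$. For any $Z\subseteq W$, **the first listed set contained in $Z$ is a maximum independent set of $H[Z]$**. Our network implements this rule. For a large number $t$, it is
$$
g_t(x)=\tfrac12\mathbf 1_W+\sum_{j=1}^m 2^{-j}\Big(\mathbf 1_{I_j}-\tfrac12\mathbf 1_W\Big)\,\sigma\Big(t\big(\mathbf 1_{I_j}^Tx-|I_j|+\tfrac12\big)\Big). \tag{1}
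$$
Intuitively, the $j$-th unit fires when the input contains $I_j$. It then votes for the pixels of $I_j$ and against all other pixels, and the first unit that fires decides every vote.

## 4 Concluding remarks

The guarantee of NN-Baker follows from a union bound, the triangle inequality, the pigeonhole principle and a geometric series. Like the original theorem, it concerns what a network can express, and says nothing about whether training will find such a network. In particular, the weights in (1) span a range exponential in $m$. The construction uses only that $I_1,\dots,I_m$ are sets in a fixed order of preference, ending with the empty set. It therefore applies to any local problem that asks for the best member of a fixed family, including $\emptyset$, that is contained in the input.

# Supplement

## A Deferred proofs

### A.1 Proof of Theorem 2.1

Let $p,q$ be survivors in the same cell $\mathsf C$. The rounding errors $p-o_{\mathsf C}-\widehat p$ and $q-o_{\mathsf C}-\widehat q$ both lie in $[0,\delta')^d$, a cube of diameter $\delta$. By the triangle inequality,
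$$\big|\,\|p-q\|-\|\widehat p-\widehat q\|\,\big|\le\delta. \tag{2}$$

**Feasibility.** Let $p,q\in Y$ be distinct. If they lie in different cells, then their unit balls lie in the interiors of those cells, so $\|p-q\|>2$. Otherwise $\widehat p$ and $\widehat q$ are distinct and non-adjacent in $H$. Then (2) and $\delta\le1/3$ give $\|p-q\|>2-3\delta\ge2/(1+3\delta)$. Thus $Y$ is $(1+3\delta)$-independent.

**Size.** Fix an optimal solution $Y^*\subseteq X$. By (2), its survivors in a cell $\mathsf C$ are assigned pixels at pairwise distance more than $2-\delta$. These pixels are distinct and independent in $H[Z_{\mathsf C}]$, so there are at most $|Y_{\mathsf C}|$ of them. Hence $|Y|$ is at least the number of survivors of $Y^*$.

A point $p$ is discarded only if some $\tau_i$ is within distance $1$ of $p_i$ modulo $r$. This has probability at most $d\cdot 2/r=\varepsilon$. Therefore
$$\mathbf{E}[|Y|]\ge(1-\varepsilon)|Y^*|\ge\mathsf{OPT}(X)/(1+2\varepsilon).$$

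**Time.** Cut $[0,r)^d$ into $s$ equal cubes, each of side at most $1/d$. Each has diameter at most $1<2-2\delta$, so an independent set of $H$ has at most one pixel in it. Thus every independent set has size at most $s$, and the search in Step 2 does find a maximum one.

The number of subsets of $W$ of size at most $s$ is at most
$$M:=(k+1)^s\le(1/(\varepsilon\delta))^{(d/\varepsilon)^{O(d)}}, \tag{3}$$
where we used $s\le(d/\varepsilon)^{2d}$ and $k+1\le(d/(\varepsilon\delta))^{2d}$. Assigning points to cells and pixels takes $O(dn)$ time. At most $n$ cells contain a survivor, and each is searched in $O(ds^2M)$ time. This gives the stated bound. ∎

### A.2 Proof of Theorem 3.1

**Existence.** We show that the network (1) is accurate for large $t$. Fix $Z\subseteq W$ and a pixel $w$. On input $\mathbf 1_Z$, the $j$-th unit has value $\sigma\big(t(\frac12-|I_j\setminus Z|)\big)$. As $t\to\infty$, this tends to $1$ if $I_j\subseteq Z$, and to $0$ otherwise. Hence
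$$\lim_{t\to\infty}g_t(\mathbf 1_Z)_w=\frac12+\frac12\sum_{j:\,I_j\subseteq Z}\pm2^{-j},$$
where the sign is $+$ exactly when $w\in I_j$.

Let $J$ be the first index in this sum, which exists because $I_m=\emptyset$. By the ordering of the list, $I_J$ is a maximum independent set of $H[Z]$. The sum has absolute value less than $1$. It is nonzero and has the sign of its first term, since $2^{-J}>\sum_{J<j\le m}2^{-j}$. So the limit lies in $(\frac12,1)$ if $w\in I_J$, and in $(0,\frac12)$ otherwise.

These intervals are open and there are finitely many pairs $(Z,w)$. Hence one finite $t$ puts every value $g_t(\mathbf 1_Z)_w$ in its interval, and this $g_t$ is accurate.

The constant term of (1) takes one more hidden unit, with zero input weights and any bias $\theta$ for which $\sigma(\theta)\ne0$. Thus $N=m+1\le M+1$, and (3) gives the bound on $N$.

**Guarantee.** Let $g$ be any accurate network. On input $\mathbf 1_{Z_{\mathsf C}}$, the pixels with value above $1/2$ form a maximum independent set of $H[Z_{\mathsf C}]$. They come first in the sorted order, and no longer prefix is an independent set of $H[Z_{\mathsf C}]$. Both versions of Step 2′ therefore select this set, and Theorem 2.1 gives the approximation ratios. The network is evaluated once for each cell containing a survivor, hence at most $n$ times. ∎
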